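# Parameter Inference for Degenerate Diffusion Processes without Ergodicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iguchi, Beskos and Graham proved asymptotic normality of a contrast estimator for highly degenerate Stochastic Differential Equations (SDEs). They assumed ergodicity, bounded moments, a uniform Hörmander condition and equidistant observations over a growing horizon. We show that inference for the smooth drift and the diffusion coefficient needs none of these. We construct an explicit estimator for irregular observations with mesh at most $\delta$ and sample size polynomial in $1/\delta$. Its studentised error is standard normal, uniformly over convex sets, up to $O(\delta^{1/2-\epsilon})$ plus the probability that the data fail an identifiability condition. The exponent $1/2$ is sharp. For identifiable analytic models on a regular grid, that probability tends to zero whether the process is ergodic, null recurrent or transient. For ergodic models we recover the known joint limit of all parameters. We also show that Poisson sampling with mean step $\Delta$ raises the rate for the smoothest component from $\sqrt{n/\Delta^3}$ to $\sqrt{n^3/\Delta^3}$.

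## 1. Introduction

This paper concerns confidence regions for the parameters of a discretely observed hypo-elliptic diffusion. The usual argument divides a score martingale by the square root of its information and applies a martingale central limit theorem (CLT). It requires the rescaled information to converge in probability, which over a long horizon is normally deduced from ergodicity. We prove that no such convergence is needed for any parameter other than those in the drift of the rough component.

### 1.1 The Class of Diffusion Models

Let $B$ be a $d$-dimensional Brownian motion, and let $X=(X^2,X^1,X^0)\in\mathbb R^N$ solve
$$
\begin{aligned}
dX^2_t&=b_2(X^2_t,X^1_t,\beta_2)\,dt,\\
dX^1_t&=b_1(X_t,\beta_1)\,dt,\\
dX^0_t&=b_0(X_t,\beta_0)\,dt+A(X_t,\sigma)\,dB_t .
\end{aligned}\tag{1}
$$
This is class (Hypo-II) of Iguchi, Beskos and Graham (2023), hereafter IBG. Our layers $2,1,0$ are their components $S_1,S_2,R$. Deleting layer 2 gives their class (Hypo-I), to which our results also apply.

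The parameter $\theta=(\beta_2,\beta_1,\sigma,\beta_0)$ has four blocks $\theta_\alpha$, $\alpha\in\{2,1,\sigma,0\}$, some of which may be absent. Its true value is $\theta^\dagger$. We call the blocks $2,1,\sigma$ *fast*.

### 1.2 A Motivating Class of Models

In a quasi-Markovian generalised Langevin equation, $X^2$ is a position, $X^1$ a momentum and $X^0$ a memory variable. Ergodicity on $\mathbb R^N$ rests on a confining potential. A freely migrating cell, or a particle in a periodic or tilted potential, has no invariant probability law. The same is true of the linear model used in the case studies of IBG. Even under confinement, transitions between wells may be too rare for time averages to settle during an experiment.

### 1.3 Related Works and Objectives

For ergodic models observed with step $\Delta_n$, Gloter and Yoshida (2021) treated (Hypo-I) and IBG treated (Hypo-II), both under $n\Delta_n\to\infty$ and $n\Delta_n^2\to0$. Gloter and Yoshida (2024) added convergence of moments under exponential mixing. The strongest result we know for (1) is that of Iguchi and Beskos (2023). They allow $n\Delta_n^p\to0$ for any $p$, and retain ergodicity and equidistant sampling.

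On a fixed horizon, mixed normal limits for diffusion parameters appear in Genon-Catalot and Jacod (1993) and, for degenerate models, in Fukasawa and Ogihara (2020). Podolskij and Yoshida (2016) give Edgeworth expansions on a fixed horizon. Long horizons without ergodicity have been studied for scalar diffusions through their recurrence theory (Höpfner and Kutoyants, 2003; Jeong and Park, n.d.). Aït-Sahalia and Mykland (2003) study random sampling of stationary scalar diffusions.

Our contributions are the following.

1. We prove a Berry–Esseen bound, with the sharp exponent, for the studentised estimator of the fast blocks (Theorem 1). The design may be irregular, Hörmander's condition is needed only locally, and no ergodic or moment condition is imposed.
2. For identifiable analytic models we deduce a CLT with no hypothesis on long-run behaviour (Theorem 2).
3. For ergodic models we recover the limit law of IBG under the design condition of Iguchi and Beskos. Under Poisson sampling we obtain faster rates and a mixed normal limit (Theorem 3).

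| Work | Process | Design | Error bound |
|---|---|---|---|
| IBG | ergodic | equidistant, $n\Delta_n\to\infty$, $n\Delta_n^2\to0$ | none |
| Iguchi and Beskos | ergodic | equidistant, $n\Delta_n\to\infty$, $n\Delta_n^p\to0$ | none |
| This paper | non-explosive | irregular, bounded or growing horizon, $n\delta^p\le1$ | (6) |

*Table 1: Normal approximations for model (1) under complete observations.*

The main step is an integration by parts along directions that leave the process unchanged at a sparse set of times. By the Markov property, the future of the path then never has to be differentiated. This combines the Malliavin–Stein method (Nourdin and Peccati, 2009; Nourdin, Nualart and Peccati, 2016) with the idea of partial Malliavin calculus (Nualart and Zakai, 1989). Kusuoka and Yoshida (2000) applied Malliavin calculus on time blocks under a mixing condition.

Section 2 states the conditions, Section 3 introduces the residuals, Section 4 gives the estimator and the results, and Section 5 concludes. Proofs are in the Appendix.

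**Notation.** The sequence $\delta=\delta_n\to0$ bounds the step sizes.

- A deterministic sequence $\kappa_n$ is *slowly growing* if $\kappa_n\delta^\epsilon\to0$ for all $\epsilon>0$. We write $u\lesssim v$ if $|u|\le\kappa_nv$ for such a sequence.
- An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(\delta^L)$ for every $L$.
- Following Erdős, Knowles and Yau (2013), $U\prec V$, or $U=O_\prec(V)$, means that $|U|\le\delta^{-\epsilon}V$ w.o.p. for every $\epsilon>0$.

These bounds are uniform in the step index and in the design. As there are polynomially many steps, they hold for all steps at once. A bound stated "on $\mathcal E$" is required only on that event. We write $\mathcal L_\theta$ for the generator of (1) and $\Phi$ for the standard Gaussian measure.

## 2. Hypo-Elliptic SDEs

Define
$$
G_0=A,\qquad G_1=(\partial_{x^0}b_1)G_0,\qquad G_2=(\partial_{x^1}b_2)G_1,\qquad a_k=G_kG_k^\top .
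$$
The noise fields and their first two brackets with the drift form a block triangular matrix with diagonal blocks $\pm G_k$. Hence the weak Hörmander condition holds wherever $a_0,a_1,a_2$ are invertible. The uniform condition of IBG implies $\inf\det a_k>0$ (their Proposition 1). We need invertibility only on a window $K$.

We observe $X_i:=X_{t_i}$ at times $0=t_0<\dots<t_n$, and put $\Delta_i=t_i-t_{i-1}$.

**(C1)** $\Theta=\prod_\alpha\Theta_\alpha$ is compact and convex, with $\theta^\dagger$ in its interior. The coefficients have continuous mixed derivatives of all orders in $x$ and up to order two in $\theta$. Under $\theta^\dagger$, the solution does not explode from any starting point. $X_0$ is independent of $B$.

**(C2)** The times are deterministic or independent of $(X_0,B)$. For some integer $p\ge1$, we have $n\le\delta^{-p}$ and $\delta^p\le\Delta_i\le\delta$.

**(C3)** A smooth weight $w=w_n:\mathbb R^N\to[0,1]$ with support $K=K_n$ is given, and each of its derivatives is $\lesssim1$. Each coefficient and each derivative in (C1) is $\lesssim1$ within distance 1 of $K$, uniformly in $\theta$. Finally, $a_k^{-1}\lesssim1$ on $K\times\Theta$.

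Any fixed, compactly supported smooth weight satisfies (C3) if the $a_k$ are invertible on $K\times\Theta$. For growing windows, fix a smooth $\chi:\mathbb R^N\to[0,1]$ equal to 1 for $|x|\le1/2$ and to 0 for $|x|\ge3/4$. Under the polynomial growth and uniform Hörmander conditions of IBG, the weight $w_n(x)=\chi(x/\log(1/\delta))$ satisfies (C3).

## 3. Time-Discretisation of Hypo-Elliptic SDEs

We use the rectangle rule for layer 0, the trapezoidal rule for layer 1 and Hermite's corrected trapezoidal rule for layer 2. Put $f_0=x^0$, $f_1=b_1$ and
$$
f_2=(\partial_{x^2}b_2)b_2+(\partial_{x^1}b_2)b_1 .
$$
With $(\gamma_0,\gamma_1,\gamma_2)=(1,\sqrt{12},\sqrt{720})$, define $r_k=r_k(x,y,\Delta,\theta)$ by
$$
\begin{aligned}
r_0&=\Delta^{-1/2}\{y^0-x^0-\Delta b_0(x)\},\\
r_1&=\gamma_1\Delta^{-3/2}\{y^1-x^1-\tfrac\Delta2(b_1(x)+b_1(y))\},\\
r_2&=\gamma_2\Delta^{-5/2}\{y^2-x^2-\tfrac\Delta2(b_2(x)+b_2(y))+\tfrac{\Delta^2}{12}(f_2(y)-f_2(x))\}.
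\end{aligned}
$$
Let $P_0=1$, $P_1(u)=\sqrt3(1-2u)$ and $P_2(u)=\sqrt5(1-6u+6u^2)$. The functions $e_k(s)=\Delta^{-1/2}P_k(s/\Delta)$ are orthonormal on $[0,\Delta]$.

**Proposition 1.** *If $X$ solves (1) with parameter $\theta$ and $X_0=x$, then for $k=0,1,2$,*
$$
r_k(x,X_\Delta,\Delta,\theta)=\int_0^\Delta e_k(s)G_k(X_s)\,dB_s+\int_0^\Delta e_k(s)\{\mathcal L_\theta f_k(X_s)-\mathcal L_\theta f_k(x)\}\,ds. \tag{2}
$$

The proof is in Appendix B. The three residuals are thus approximately independent, with laws $N(0,a_k)$. Such polynomial decompositions of Brownian motion are used for simulation by Foster, Lyons and Oberhauser (2020).

As in Kessler (1997) and Iguchi and Beskos (2023), we correct bias by expanding conditional moments. With $\mathcal L_\theta$ acting on $y$, set
$$
\mu_k=\sum_{l=0}^{p+5}\frac{\Delta^l}{l!}\mathcal L_\theta^l\,r_k\Big|_{y=x},\qquad m_k=\sum_{l=0}^{p+5}\frac{\Delta^l}{l!}\mathcal L_\theta^l\,(r_kr_k^\top)\Big|_{y=x}.
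$$
We write $r_{ik},\mu_{ik},m_{ik}$ for the values at $(x,y,\Delta)=(X_{i-1},X_i,\Delta_i)$.

## 4. Parameter Inference

### 4.1 The Estimator

Unless stated otherwise, sums over $i$ run over the steps with $X_{i-1}\in K$, and functions of $x$ inside them are evaluated at $X_{i-1}$. Put
$$
w_i=w(X_{i-1}),\qquad c_{ik}=\Delta_i^{1/2-k},\qquad c_{i\sigma}=1,\qquad W_\alpha=\sum_ic_{i\alpha}^2 .
$$
Thus $W_0$ measures the time spent in the window, and $W_\sigma$ counts the steps started there.

Let $g_k=\gamma_k(\partial_{\beta_k}b_k)^\top a_k^{-1}$ and $Q_k^\iota=a_k^{-1}(\partial_{\sigma_\iota}a_k)a_k^{-1}$. The information matrices are
$$
I_k=g_ka_kg_k^\top,\qquad [I_\sigma]_{\iota\iota'}=\tfrac12\sum_{k=0}^2\operatorname{tr}(Q_k^\iota\,\partial_{\sigma_{\iota'}}a_k),
$$
$$
H_\alpha(\theta)=\sum_iw_ic_{i\alpha}^2I_\alpha,\qquad S_\alpha(\theta)=\sum_iw_i^2c_{i\alpha}^2I_\alpha .
$$
The scores of the fast blocks are
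$$
\Psi_k(\theta)=\sum_iw_ic_{ik}\,g_k(r_{ik}-\mu_{ik}),\quad k=1,2,\qquad
[\Psi_\sigma(\theta)]_\iota=\tfrac12\sum_iw_i\sum_{k=0}^2\operatorname{tr}\{Q_k^\iota(r_{ik}r_{ik}^\top-m_{ik})\}.
$$

*Initial value.* Take any $\beta_0^{(0)}\in\Theta_0$. Let $\beta_1^{(0)}$, $\beta_2^{(0)}$ and $\sigma^{(0)}$ be measurable minimisers of, respectively,
$$
\sum_iw_i|r_{i1}(\beta_1)|^2,\qquad \sum_iw_i|r_{i2}(\beta_2,\beta_1^{(0)})|^2,\qquad \sum_iw_i\big|\Delta_i^{-1}(X_i^0-X^0_{i-1})^{\otimes2}-a_0(\sigma)\big|^2. \tag{3}
$$

*Update.* Let $\Pi_\alpha$ be the projection onto $\Theta_\alpha$. For fast $\alpha$, set
$$
\theta_\alpha^{(l+1)}=\Pi_\alpha\{\theta_\alpha^{(l)}+H_\alpha(\theta^{(l)})^{-1}\Psi_\alpha(\theta^{(l)})\}, \tag{4}
$$
leaving the block unchanged if $H_\alpha$ is singular. Let $\beta_0^{(l+1)}$ minimise
$$
\sum_iw_i\big|a_0(\sigma^{(l)})^{-1/2}\{r_{i0}(\beta_0)-\mu_{i0}(\theta^{(l)})\}\big|^2. \tag{5}
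$$

The estimator is $\hat\theta=\theta^{(p+1)}$. Multi-step constructions for ergodic diffusions appear in Kamatani and Uchida (2015). The studentised error is
$$
T_n=\Big(S_\alpha(\hat\theta)^{-1/2}H_\alpha(\hat\theta)(\hat\theta_\alpha-\theta_\alpha^\dagger)\Big)_{\alpha=2,1,\sigma},
$$
with $T_n=0$ if one of the inverses does not exist.

### 4.2 Asymptotic Results

Put $b_\sigma=a_0$ and $\eta_\alpha(x,\theta_\alpha)=b_\alpha(x,\theta_\alpha)-b_\alpha(x,\theta_\alpha^\dagger)$. Fix $\lambda_n>0$ with $1/\lambda_n\lesssim1$, for example $\lambda_n=1/\log(1/\delta)$. The following event says that the visited states identify the parameter:
$$
\mathcal E_n=\Big\{W_0\ge\lambda_n,\ \ \sum_iw_i^2c_{i\alpha}^2|\eta_\alpha(X_{i-1},\theta_\alpha)|^2\ge\lambda_nW_\alpha|\theta_\alpha-\theta_\alpha^\dagger|^2\ \text{ for all }\alpha\text{ and }\theta_\alpha\in\Theta_\alpha\Big\}.
$$
For $\beta_0$ we use the weighted, discretised log-likelihood ratio of a continuous record,
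$$
\Lambda_n(\beta_0)=\sum_iw_i\,\eta_0^\top a_0(\sigma^\dagger)^{-1}\big\{A(\sigma^\dagger)(B_{t_i}-B_{t_{i-1}})-\tfrac12\Delta_i\eta_0\big\},
$$
and write $M_0$ for its gradient at $\beta_0^\dagger$.

**Theorem 1 (Normal approximation).** *Assume (C1)–(C3).*

*(i) On $\mathcal E_n$, we have $|\hat\theta_\alpha-\theta_\alpha^\dagger|\prec W_\alpha^{-1/2}$ for all four blocks, and $\Lambda_n(\hat\beta_0)\ge\sup\Lambda_n-O_\prec(\sqrt\delta)$.*

*(ii) For every $\epsilon>0$, uniformly over the designs in (C2),*
$$
\sup_{C\text{ convex}}\big|\mathbb P(T_n\in C)-\Phi(C)\big|\le O(\delta^{1/2-\epsilon})+\mathbb P(\mathcal E_n^c). \tag{6}
$$

*(iii) Suppose that $\mathbb P(\mathcal E_n)\to1$ and that $W_\alpha=O_{\mathbb P}(n_\alpha)$ for deterministic sequences $n_\alpha$. If*
$$
\Upsilon_n=\big((S_\alpha(\theta^\dagger)/n_\alpha)_\alpha,\ M_0/\sqrt{n_0}\big)
$$
*converges in law, then so does $(T_n,\Upsilon_n)$, and the two limits are independent.*

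The block $\beta_0$ cannot be included in (6). It is not consistently estimable on a bounded horizon. Moreover, for an Ornstein–Uhlenbeck process with zero mean reversion, its studentised maximum likelihood estimator has the Dickey–Fuller law.

**Theorem 2 (Arbitrary long-run behaviour).** *Assume (C1), with coefficients that are real-analytic on $\mathbb R^N$ times a neighbourhood of $\Theta$. For each block, suppose that $\eta_\alpha(\cdot,\theta_\alpha)\not\equiv0$ when $\theta_\alpha\ne\theta_\alpha^\dagger$, and that $\partial_{\theta_\alpha}b_\alpha(\cdot,\theta_\alpha^\dagger)e\not\equiv0$ when $e\ne0$.*

*Let $X_0$ be a fixed interior point of a closed ball $K$, with the $a_k$ invertible on $K\times\Theta$. Let $w$ be a fixed smooth weight that is positive exactly on the interior of $K$. Take equidistant steps $\delta\to0$ with $n\delta^p\le1$ and $\liminf n\delta>0$.*

*Then $\mathbb P(\mathcal E_n)\to1$ for $\lambda_n=1/\log(1/\delta)$, and $T_n$ converges in law to $\Phi$.*

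To compare with IBG we add three conditions.

**(C4)** The derivatives in (C1) exist and are continuous up to order three in $\theta$. They and the coefficients grow polynomially in $x$, uniformly in $\theta$. Also $\inf_{x,\theta}\det a_k>0$.

**(C5)** $X$ is ergodic with invariant law $\nu$, and $\sup_t\mathbb E|X_t|^q<\infty$ for all $q$.

**(C6)** If $\eta_\alpha(\cdot,\theta_\alpha)=0$ $\nu$-a.e., then $\theta_\alpha=\theta_\alpha^\dagger$. The matrices $\Gamma_\alpha=\int I_\alpha(x,\theta^\dagger)\,\nu(dx)$ are invertible.

**Theorem 3 (Ergodic models).** *Assume (C1) and (C4)–(C6). Let $\Delta\to0$, $n\Delta\to\infty$ and $n\Delta^{p_0}\le1$ for an integer $p_0$. Take $w_n(x)=\chi(x/\log(1/\Delta))$, and put $n_\sigma=n$ and $n_0=n\Delta$. Let the $N_\alpha$ be independent standard normal vectors.*

*(a) Let $\Delta_i=\Delta$ and $p=p_0$. With $n_2=n/\Delta^3$ and $n_1=n/\Delta$,*
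$$
\big(\sqrt{n_\alpha}\,(\hat\theta_\alpha-\theta_\alpha^\dagger)\big)_\alpha\ \Longrightarrow\ \big(\Gamma_\alpha^{-1/2}N_\alpha\big)_\alpha . \tag{7}
$$

*(b) Let the $\Delta_i$ be independent exponential variables with mean $\Delta$, independent of $(X_0,B)$, and let $p=4p_0+2$. Then (7) holds with*
$$
n_2=n^3/\Delta^3,\qquad n_1=n\log n/\Delta,
$$
*and with $\Gamma_2$ replaced by the a.s. invertible matrix*
$$
\mathcal I=\sum_{l\ge1}\mathsf t_l^{-3}I_2(\mathsf x_l,\theta^\dagger).
$$
*Here $(\mathsf t_l,\mathsf x_l)$ are the points of a Poisson process on $(0,\infty)\times\mathbb R^N$ with intensity $dt\otimes\nu$, independent of the $N_\alpha$.*

The proofs are in Appendix C.

**Remark 1.** The limit (7) is that of Theorem 2 in IBG. For the drift blocks this is immediate. For $\sigma$, expand $(1-u)^k$ in $P_0,\dots,P_k$. This writes their covariance as $\mathsf T\operatorname{diag}(a_2,a_1,a_0)\mathsf T^\top$, with $\mathsf T$ invertible and free of $\sigma$, so the two trace formulae agree.

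The hypotheses of (a) are theirs, with a weaker design condition and three small differences. We take $\Theta$ convex, we state the invertibility of $\Gamma_\alpha$ explicitly, and we identify $\sigma$ through $AA^\top$. The estimator is different from theirs.

### 4.3 Case Study: An Unconfined Particle

Take scalar layers, a fixed starting point, and
$$
b_2=x^1+\beta_2,\qquad b_1=-U'(x^2)+\beta_1+x^0,\qquad b_0=-x^1-x^0,\qquad A=\sqrt\sigma,
$$
where $\Theta_\sigma\subset(0,\infty)$, and $U'$ and all its derivatives are bounded. This includes free motion and tilted periodic potentials.

The pair $(X^1,X^0)$ is a stable Ornstein–Uhlenbeck process plus a bounded process, so it has Gaussian tails uniformly in time. With $w_n(x)=\chi((0,x^1,x^0)/\log(1/\delta))$, condition (C3) holds and all $w_i$ equal 1 w.o.p. Since $\eta_\alpha=\theta_\alpha-\theta_\alpha^\dagger$, the event $\mathcal E_n$ with $\lambda_n=1$ holds w.o.p. whenever $t_n\ge1$. For every such design in (C2), the law of
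$$
\Big(\sqrt{\tfrac{720}{\hat\sigma}\textstyle\sum_i\Delta_i^{-3}}\,(\hat\beta_2-\beta_2^\dagger),\ \ \sqrt{\tfrac{12}{\hat\sigma}\textstyle\sum_i\Delta_i^{-1}}\,(\hat\beta_1-\beta_1^\dagger),\ \ \sqrt{\tfrac{3n}2}\,\tfrac{\hat\sigma-\sigma^\dagger}{\hat\sigma}\Big)
$$
is therefore within $O(\delta^{1/2-\epsilon})$ of $\Phi$ on convex sets.

### 4.4 Case Study: Sharpness of the Exponent

Take $b_2=x^1$, $b_1=x^0$, $b_0=0$, $A=\sqrt\sigma$, $X_0=0$, $\Delta_i=\delta=1/n$ and $w_n=\chi(\cdot/\log n)$. Again all $w_i$ equal 1 and $\mathcal E_n$ holds, w.o.p.

By (2), the $r_{ik}$ are independent $N(0,\sigma^\dagger)$ variables. Since $\mathcal L_\theta^6$ annihilates quadratic polynomials, $m_k=\sigma$. Thus (4) gives $\hat\sigma=\Pi_\sigma\big(\frac1{3n}\sum_{i,k}r_{ik}^2\big)$ w.o.p. The Edgeworth expansion of the $\chi^2$ law yields
$$
\mathbb P(T_n\le0)=\mathbb P(\chi^2_{3n}\le3n)+O(n^{-1})=\frac12+\frac{1+o(1)}{3\sqrt{3\pi}}\,\delta^{1/2}.
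$$
So the exponent $1/2$ in (6) cannot be increased.

## 5. Conclusions and Future Directions

Wald regions for the smooth drift and the diffusion coefficient are valid without ergodicity, and irregular sampling can improve their rates. Several questions remain open.

- Theorem 2 gives no rate for $\mathbb P(\mathcal E_n^c)$.
- Observations outside the window are discarded. This may lose much information for transient processes, and we make no efficiency claim there.
- We have not treated partial observations, or sample sizes that are superpolynomial in $1/\delta$.

# Appendix

## A. Preliminaries

### A.1 Notation

In the proof of Theorem 1 we condition on the design; no constant depends on it. A suppressed parameter equals $\theta^\dagger$, except in $\eta_\alpha$.

Let $e_{ik}$ be $e_k$ transported to $[t_{i-1},t_i]$, and put $\xi_{ik}=\int e_{ik}\,dB$. The vectors $\xi_i=(\xi_{i0},\xi_{i1},\xi_{i2})$ are independent standard Gaussians. Define
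$$
\phi_k(x,\xi)=w\,g_kG_k\xi_k,\qquad [\phi_\sigma(x,\xi)]_\iota=\frac w2\sum_k\operatorname{tr}\{Q_k^\iota G_k(\xi_k\xi_k^\top-\mathrm{Id})G_k^\top\},
$$
extended by zero off $K$. These functions are smooth and centred in $\xi$. Their joint covariance is $w^2\operatorname{diag}(I_\alpha)$. Put
$$
M_\alpha=\sum_ic_{i\alpha}\phi_\alpha(X_{i-1},\xi_i),
$$
which agrees with the earlier definition of $M_0$.

For $u=\theta-\theta^\dagger$, set $|u|_W=\max_\alpha\sqrt{W_\alpha}|u_\alpha|$ and $\rho_i=\sum_\alpha c_{i\alpha}|u_\alpha|$. By (C2) and Cauchy–Schwarz,
$$
\begin{gathered}
W_2\ge W_1\ge W_\sigma\ge W_0/\delta,\qquad |u_1|+|u_2|+\Delta_i|u|\le2\sqrt{\Delta_i}\,\rho_i,\qquad\sum_i\rho_i^2\le16|u|_W^2,\\
\sum_ic_{i\alpha}(\sqrt{\Delta_i}\,\rho_i+\delta^{p+1})\le4\sqrt{\delta W_\alpha}\,(1+|u|_W).
\end{gathered}\tag{8}
$$
Letting $\theta_\alpha\to\theta_\alpha^\dagger$ in the definition of $\mathcal E_n$ gives
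$$
H_\alpha\ge S_\alpha\ge\kappa_n^{-1}W_\alpha\,\mathrm{Id}\quad\text{on }\mathcal E_n, \tag{9}
$$
with $\kappa_n$ slowly growing.

For $x\in K$, the *cut-off process* $\bar X$ solves (1) from $x$ with all coefficients multiplied by $\chi(\cdot-x)$. It stays within distance $3/4$ of $x$. We may therefore treat the coefficients evaluated along it as having derivatives $\lesssim1$ on all of $\mathbb R^N$. For $t\le1$ and each $q$,
$$
\big\|\sup_{s\le t}|\bar X_s-x|\big\|_q\lesssim\sqrt t .
$$
Hence, for each $L$, it differs from $X$ on $[0,t]$ with probability $\lesssim t^L$.

A *noise array* is a sequence $\zeta_i$ of martingale differences whose conditional moments of each order are $\lesssim1$.

### A.2 Auxiliary Results

**Lemma 1.** *Let $(\zeta_i)_{i\le n}$ be a noise array. Let $F_i(\theta)$ be predictable, and bounded and Lipschitz on a compact subset of a Euclidean space, with constants at most a power of $1/\delta$. Then for every $L$, simultaneously for all $\theta$,*
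$$
\Big|\sum_iF_i(\theta)\zeta_i\Big|\prec\Big(\sum_i|F_i(\theta)|^2\Big)^{1/2}+\delta^L .
$$

*Proof.* Fix $\theta$ and $v>0$, and delete the terms with $\sum_{j\le i}|F_j|^2>v^2$. This operation is predictable. By Rosenthal's inequality (Hall and Heyde, 1980, Theorem 2.12), the remaining sum has $L^q$ norm $\lesssim v$ for every $q$, so it is $\prec v$.

Take a union bound over the $O(\log(1/\delta))$ relevant dyadic values $v\ge\delta^L$, and over a net whose mesh is a large power of $\delta$. The bound $\sum_i|\zeta_i|\prec n$ controls the passage from the net to all $\theta$. ∎

**Lemma 2.** *(a) On $K\times\Theta$, the functions $\mu_k$ and $m_k-a_k$, and their $\theta$-gradients, are $\lesssim\Delta$.*

*(b) There are noise arrays $\zeta_{ik},\zeta_{ik}'$ such that, when $X_{i-1}\in K$,*
$$
\begin{aligned}
r_{ik}-\mu_{ik}&=G_k\xi_{ik}+\sqrt{\Delta_i}\,\zeta_{ik}+O_\prec(\Delta_i^{p+1}),\\
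r_{ik}r_{ik}^\top-m_{ik}&=G_k(\xi_{ik}\xi_{ik}^\top-\mathrm{Id})G_k^\top+\sqrt{\Delta_i}\,\zeta'_{ik}+O_\prec(\Delta_i^{p+1}).
\end{aligned}
$$

*(c) When $X_{i-1}\in K$, simultaneously for all $\theta,\theta'$,*
$$
r_{ik}(\theta)-r_{ik}(\theta')=-\gamma_kc_{ik}\{b_k(\beta_k)-b_k(\beta_k')\}+O_\prec\Big(\sqrt{\Delta_i}\sum_{l=1}^kc_{il}|\beta_l-\beta_l'|\Big).
$$

*Proof.* Let $\bar r_k$ be the residual of the cut-off process under an arbitrary $\theta$. We have $\bar r_k\lesssim\Delta^{-5/2}$, and (2) holds for it outside an event of probability $\lesssim\Delta^L$. Hence
$$
\mathbb E\bar r_k\lesssim\Delta,\qquad\Big\|\bar r_k-G_k(x)\int e_k\,dB\Big\|_q\lesssim\sqrt\Delta. \tag{10}
$$
The $y$-derivatives of $r_k$ and $r_kr_k^\top$ are $\lesssim\Delta^{-5}$. Iterating Dynkin's formula therefore gives
$$
|\mathbb E\bar r_k-\mu_k|+|\mathbb E\bar r_k\bar r_k^\top-m_k|\lesssim\Delta^{p+1}. \tag{11}
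$$
Now $\sqrt\Delta\,\mu_k$ and $m_k$ are Laurent polynomials in $\Delta$. Their coefficients and the $\theta$-gradients of these are $\lesssim1$. Fix $n$ and let $\Delta\to0$. By (10) and (11), $\mu_k=O(\Delta)$ and $m_k-a_k=O(\sqrt\Delta)$. In both, the coefficients of all powers below $\Delta^1$ thus vanish identically in $\theta$. This proves (a).

For (b), start the cut-off process at $(t_{i-1},X_{i-1})$ and set
$$
\sqrt{\Delta_i}\,\zeta_{ik}=\bar r_k-\mathbb E[\bar r_k\mid\mathcal F_{t_{i-1}}]-G_k\xi_{ik}.
$$
Define $\zeta'_{ik}$ likewise from $\bar r_k\bar r_k^\top$, and let both vanish if $X_{i-1}\notin K$. Then apply (10) and (11).

Part (c) follows from the definition of $r_k$, the bound $|X_i-X_{i-1}|\prec\sqrt{\Delta_i}$, and the bounds on the mixed derivatives of $b_1,b_2,f_2$. ∎

The next lemma is the standard smoothing step of Stein's method, with a weight.

**Lemma 3.** *Let $F$ be a random vector and $\vartheta\in[0,1]$ a random variable, with $\mathbb E\vartheta|F|<\infty$. Let $0<\varsigma<1/2$. Suppose that, for every bounded $C^1$ vector field $f$ with bounded gradient,*
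$$
|\mathbb E\,\vartheta\{F\cdot f(F)-\operatorname{div}f(F)\}|\le\varsigma(\|f\|_\infty+\|\nabla f\|_\infty).
$$
*Then $\sup_{C\text{ convex}}|\mathbb E\,\vartheta\{1_C(F)-\Phi(C)\}|=O(\varsigma\log(1/\varsigma))$.*

*Proof.* Let $g$ take values in $[0,1]$ and have Lipschitz constant $1/\varsigma$. With $\mathsf P_t$ the Ornstein–Uhlenbeck semigroup, $f=\int_0^\infty\nabla\mathsf P_tg\,dt$ solves $x\cdot f-\operatorname{div}f=g-\int g\,d\Phi$. Put $s_t=(1-e^{-2t})^{1/2}$. Gaussian integration by parts gives
$$
|\nabla\mathsf P_tg|=O(e^{-t}/s_t),\qquad|\nabla^2\mathsf P_tg|=O\big(e^{-2t}\min\{s_t^{-2},(\varsigma s_t)^{-1}\}\big).
$$
So $\|f\|_\infty+\|\nabla f\|_\infty=O(\log(1/\varsigma))$. Bound $1_C$ above and below by functions $g$ that differ from it only within distance $\varsigma$ of $\partial C$. That set has Gaussian measure $O(\varsigma)$, uniformly over convex $C$ (Ball, 1993). ∎

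## B. Proof of Proposition 1

Write $F_k(s)=f_k(X_s)$. Itô's formula gives $dF_k=\mathcal L_\theta f_k\,ds+G_k\,dB$. Also $dX^1=F_1\,ds$ and $d\,b_2(X)=F_2\,ds$. The case $k=0$ is immediate.

By integration by parts, the expression in braces in $r_1$ equals $\int_0^\Delta(\frac\Delta2-s)\,dF_1$. The one in $r_2$ equals
$$
\int_0^\Delta(\tfrac\Delta2-s)F_2\,ds+\tfrac{\Delta^2}{12}\int_0^\Delta dF_2=\int_0^\Delta\big\{\tfrac{\Delta^2}{12}-\tfrac{s(\Delta-s)}2\big\}\,dF_2 .
$$
Thus $r_k=\int e_k\,dF_k$ for $k=1,2$. Since $\int e_k\,ds=0$, this is (2). ∎

## C. Proof of Main Results

Lemmas 4–8 are proved in Appendix D.

### C.1 Proof of Theorem 1

Step 1 reduces $T_n$ to a self-normalised martingale. Step 2 gives an approximate Stein identity for that martingale, and Step 3 concludes.

#### Step 1. Reduction to a martingale

**Lemma 4.** *On $\mathcal E_n$, $|\theta^{(0)}-\theta^\dagger|_W\prec\sqrt{W_0}$.*

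In the next two lemmas we work on $\mathcal E_n$. The point $\theta=\theta^\dagger+u\in\Theta$ may depend on the data, and satisfies $|u|_W\prec\sqrt{W_0}$. By (8), the fast blocks of $u$ are then $\prec\sqrt\delta$.

**Lemma 5.** *For fast $\alpha$,*
$$
\Psi_\alpha(\theta)=M_\alpha-H_\alpha(\theta)u_\alpha+O_\prec\big(\sqrt{\delta W_\alpha}\,(1+|u|_W)\big).
$$

**Lemma 6.** *Let $\beta_0'$ minimise (5) with $\theta$ in place of $\theta^{(l)}$. Then $\sqrt{W_0}|\beta_0'-\beta_0^\dagger|\prec1+\sqrt\delta|u|_W$. If $|u|_W\prec1$, then also $\Lambda_n(\beta_0')\ge\sup\Lambda_n-O_\prec(\sqrt\delta)$.*

For fast $\alpha$, the matrix $I_\alpha$ does not involve $\beta_0$. At such a point $\theta$ we therefore have
$$
|H_\alpha(\theta)-H_\alpha|+|S_\alpha(\theta)-S_\alpha|\prec\sqrt\delta\,W_\alpha, \tag{12}
$$
and (9) gives $H_\alpha(\theta)^{-1}\prec W_\alpha^{-1}$. Lemma 1 gives $M_\alpha\prec\sqrt{W_\alpha}$. Projection does not increase the distance to $\theta_\alpha^\dagger$. Hence Lemmas 4–6 yield, by induction,
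$$
|\theta^{(l)}-\theta^\dagger|_W\prec1+\delta^{l/2}\sqrt{W_0}.
$$
Since $W_0\le\delta^{-p}$, the right side is at most 2 for $l\ge p$. With Lemma 6, this proves (i).

In the last update, the fast blocks are within $O_\prec(\sqrt\delta)$ of their true values before projection, so the projection is inactive w.o.p. Lemma 5, (9) and (12) give
$$
T_n=(S_\alpha^{-1/2}M_\alpha)_{\alpha=2,1,\sigma}+O_\prec(\sqrt\delta)\quad\text{on }\mathcal E_n. \tag{13}
$$

#### Step 2. A Stein identity

Fix $\epsilon\in(0,1/4)$. Put $h=\delta^\epsilon$ and $\varrho=\sqrt{\delta/h}$. If $t_n<h$, then $\mathcal E_n$ is empty for large $n$. Otherwise, split $[0,t_n]$ at observation times into *periods* with lengths in $[h,3h]$.

Call a period *active* if the ball of radius $h^{1/4}$ about its initial state lies in $K$. Let $M_\alpha^+,S_\alpha^+,W_\alpha^+$ be the sums defining $M_\alpha,S_\alpha,W_\alpha$, taken instead over all steps of the active periods.

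Let $K'$ be the unit neighbourhood of $K$. The process $\int1_{K'}(X)\,dX$ has coefficients $\lesssim1$, so its oscillation over each period is $\prec\sqrt h$. By continuity, w.o.p. the oscillation of $X$ is below $h^{1/4}$ in every period in which it meets $K$. This has two consequences.

- In an active period the path stays in $K$.
- In an inactive period, any $X_{i-1}\in K$ is within $2h^{1/4}$ of a point outside $K$. All derivatives of $w$ vanish at that point, so Taylor's formula gives $w_i\lesssim\delta^L$ for every $L$.

Therefore, for every $L$,
$$
W_\alpha^+\le W_\alpha\ \text{ w.o.p.},\qquad|M_\alpha-M_\alpha^+|+|S_\alpha-S_\alpha^+|\prec\delta^L. \tag{14}
$$

Consider one active period. Shift it to $[0,\ell]$ and condition on its initial state $x$. With sums over all its steps, define
$$
Z_\alpha=\sum c_{i\alpha}\phi_\alpha(\bar X_{i-1},\xi_i),\qquad V_\alpha=\sum c_{i\alpha}^2(w^2I_\alpha)(\bar X_{i-1}),\qquad\omega_\alpha^2=\sum c_{i\alpha}^2,
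$$
and $V=\operatorname{diag}(V_\alpha)$. We index the scalar coordinates of $\theta$ by $\iota$. The symbols $c_{i\iota},\omega_\iota,W_\iota^+$ refer to the block containing $\iota$. Let $D$ be the Malliavin derivative on the period, $D^*$ its adjoint, and $\langle\cdot,\cdot\rangle$ the inner product of $L^2([0,\ell];\mathbb R^d)$.

**Lemma 7.** *There is a Malliavin smooth random vector $Y$ such that $X_\ell$ equals, w.o.p., an affine function of $Y$ determined by $(x,\ell)$. For each fast coordinate $\iota$, there is a Malliavin smooth direction $v_\iota$ with $\langle DY,v_\iota\rangle=0$ such that, for all $q,\iota',\alpha$,*
$$
\|D^*v_\iota-Z_\iota\|_q\lesssim\varrho\,\omega_\iota,\qquad
\|\langle DZ_{\iota'},v_\iota\rangle-V_{\iota\iota'}\|_q\lesssim\varrho\,\omega_\iota\omega_{\iota'},\qquad
\|\langle DV_\alpha,v_\iota\rangle\|_q\lesssim\varrho\,\omega_\iota\omega_\alpha^2. \tag{15}
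$$

Put $\bar M_\alpha=M_\alpha^+/\sqrt{W_\alpha^+}$ and $\bar S=\operatorname{diag}(S_\alpha^+/W_\alpha^+)$, both zero if no period is active.

**Lemma 8.** *Let $\Xi(m,s,W)$ be measurable and $C^1$ in $(m,s)$, with $|\Xi|\le1$ and $|\nabla_{m,s}\Xi|\le1+|m|$. Evaluate it at $(\bar M,\bar S,W^+)$. For every fast coordinate $\iota$, uniformly in $\Xi$,*
$$
\mathbb E\Big[\bar M_\iota\,\Xi-\sum_{\iota'}\bar S_{\iota\iota'}\,\partial_{m_{\iota'}}\Xi\Big]=O(\delta^{1/2-\epsilon}).
$$

#### Step 3. Conclusion

Let $\bar M_{\rm f}$ and $\bar S_{\rm f}$ be the fast parts. Put $F=\bar S_{\rm f}^{-1/2}\bar M_{\rm f}$, with $F=0$ if $\bar S_{\rm f}$ is singular. By (9), (13) and (14), on $\mathcal E_n$ we have $T_n-F\prec\sqrt\delta$, and $\operatorname{tr}\bar S_{\rm f}^{-1}\le\kappa_n$ w.o.p. for a slowly growing $\kappa_n\ge1$.

Let $\tau:\mathbb R\to[0,1]$ be smooth, equal to 0 on $(-\infty,1/4]$ and to 1 on $[1/2,\infty)$. Set
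$$
\vartheta=\tau\big(\kappa_n/(2\operatorname{tr}\bar S_{\rm f}^{-1})\big)
$$
if $\bar S_{\rm f}$ is positive definite, and $\vartheta=0$ otherwise. Then $\vartheta=1$ w.o.p. on $\mathcal E_n$. Also $\bar S_{\rm f}^{-1}\lesssim1$ wherever $\vartheta\neq0$.

The function $\Xi=\vartheta\,[\bar S_{\rm f}^{-1/2}f(F)]_\iota$ therefore satisfies the bounds of Lemma 8, up to a factor $\lesssim\|f\|_\infty+\|\nabla f\|_\infty$. Summing over the fast $\iota$ gives, for large $n$,
$$
|\mathbb E\,\vartheta\{F\cdot f(F)-\operatorname{div}f(F)\}|\le\varsigma(\|f\|_\infty+\|\nabla f\|_\infty),\qquad\varsigma=\delta^{1/2-2\epsilon}. \tag{16}
$$
Let $C^\varsigma$ be the $\varsigma$-neighbourhood of a convex set $C$. By Lemma 3,
$$
\mathbb P(T_n\in C)\le\mathbb P(\mathcal E_n^c)+\mathbb E\,\vartheta1_{C^\varsigma}(F)+O(\delta)\le\mathbb P(\mathcal E_n^c)+\Phi(C)+O(\delta^{1/2-3\epsilon}).
$$
The same argument with the inner parallel set of $C$ bounds $\mathbb P(T_n\notin C)$. As $\epsilon$ is arbitrary, this proves (ii).

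For (iii), define $\Upsilon_n^+$ from $S^+$ and $M_0^+$. Fix $R$ and a $C^1$ function $\varphi$ with values in $[0,1]$ and bounded gradient. Multiply $\vartheta$ by
$$
\varphi(\Upsilon_n^+)\,1\{W_\alpha^+\le Rn_\alpha\text{ for all }\alpha\}.
$$
This factor does not involve $\bar M_{\rm f}$, and its derivatives in $(\bar M_0,\bar S)$ are bounded. Since $\bar S$ is block diagonal, (16) still holds. Apply Lemma 3 and (14), then let $n\to\infty$ and $R\to\infty$. We obtain
$$
\mathbb E\,\varphi(\Upsilon_n)\{1_C(T_n)-\Phi(C)\}\to0
$$
for every convex $C$, which proves (iii). ∎

### C.2 Proof of Theorem 2

Conditions (C2) and (C3) hold, so it suffices to show that $\mathbb P(\mathcal E_n)\to1$. On the compact set $\mathcal M_\alpha=\{(t,e):|e|=1,\ \theta_\alpha^\dagger+te\in\Theta_\alpha\}$, define
$$
\bar\eta_\alpha(x;t,e)=\int_0^1\partial_{\theta_\alpha}b_\alpha(x,\theta_\alpha^\dagger+ste)\,e\,ds .
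$$
Then $\eta_\alpha(x,\theta_\alpha^\dagger+te)=t\,\bar\eta_\alpha(x;t,e)$, and no function $\bar\eta_\alpha(\cdot\,;t,e)$ vanishes identically. Put
$$
\mathcal R_T=\min_\alpha\min_{(t,e)\in\mathcal M_\alpha}\int_0^Tw(X_s)^2|\bar\eta_\alpha(X_s;t,e)|^2\,ds .
$$
This is a continuous functional of the path. Let $\mathcal R^{(n)}$ be the same minimum, with the Riemann sum over all $n$ steps in place of the integral. Since $\mathcal R^{(n)}=O(W_0)$, it suffices to show that $\mathcal R^{(n)}$ and $\mathcal R^{(n)}/W_0$ are bounded away from zero in probability.

*Step 1. Local smoothing.* Take an open ball $O\supset K$ on whose closure the $a_k$ are invertible. Cut off the coefficients outside a larger ball, and add independent isotropic noise whose smooth intensity is positive exactly off $\bar O$. The new SDE has bounded smooth coefficients and satisfies the weak Hörmander condition everywhere. It therefore has transition densities and is strong Feller (Hairer, 2011, Theorem 1.3). It agrees with (1) until the exit from $O$.

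If $X_t\in K$, then the path lies in $O$ on $[t-1/j,t]$ for some integer $j$. Hence, for $t>0$ and any starting point, the law of $X_t$ restricted to $K$ is absolutely continuous. By the Markov property, the same holds for joint laws at distinct positive times.

*Step 2. Almost surely, $\mathcal R_T>0$ if the path meets the interior $K^\circ$ before time $T$.* We use a dimension count as in Sontag (2002). Let $r=\dim\theta_\alpha$, so that $\mathcal M_\alpha$ lies in an analytic manifold of dimension $r$. We claim that, for almost every $(x_1,\dots,x_l)$, the common zeros in $\mathcal M_\alpha$ of the functions $\bar\eta_\alpha(x_j;\cdot)$ are covered by countably many connected analytic manifolds of dimension at most $r-l$.

Suppose this holds for $l$. Discard the manifolds that miss $\mathcal M_\alpha$, and choose a point of $\mathcal M_\alpha$ on each of the others. A non-zero analytic function of $x$ vanishes only on a null set. So for almost every $x_{l+1}$, the function $\bar\eta_\alpha(x_{l+1};\cdot)$ is non-zero at all the chosen points. Its zeros on each manifold are then covered by countably many analytic manifolds of lower dimension. This proves the claim.

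For $l=r+1$ there are no common zeros. The exceptional tuples form a closed set, which is null by Fubini's theorem. A path that meets $K^\circ$ before $T$ lies in $K^\circ$ at $r+1$ rational times in $(0,T)$. By Step 1, its values at these times are a.s. not exceptional. Continuity and compactness give $\mathcal R_T>0$.

Since $X_0\in K^\circ$ and $\liminf n\delta>0$, it follows that $\liminf\mathcal R^{(n)}>0$ a.s.

*Step 3. A uniform alternative.* The law of the path depends continuously on its starting point. Hence the set $K^*$ of points from which $K^\circ$ is a.s. never met is closed. By the Markov property it is absorbing. Let $z\in K$.

- If $z\notin K^*$, Step 2 gives $T,c>0$ with $\mathbb P_x(\mathcal R_T>c)>c$ for all $x$ near $z$.
- If $z\in K^*$, choose $t$ so small that exit from $O$ before $t$ has probability at most $1/8$ from every point of $K$. The strong Feller property of the modified SDE gives $\mathbb P_x(X_t\in K^*)\ge1/2$ for $x\in K$ near $z$.

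By compactness, there are $T,c>0$ such that
$$
\mathbb P_x(\mathcal R_T>2c\ \text{ or }\ X_T\in K^*)\ge2c\qquad\text{for all }x\in K. \tag{17}
$$

*Step 4. Counting visits.* Extend the grid to infinity. Start a *cycle* of $\lfloor T/\delta\rfloor+1$ steps at time 0. Start each later cycle at the first grid time, at or after the end of the previous one, at which $X\in K$. Call a cycle *good* if its Riemann-sum version of $\mathcal R$ exceeds $c$, or if the process is in $K^*$ at time $T$ after its start. A cycle that never starts also counts as good.

The laws $\mathbb P_x$, $x\in K$, are tight, and the integrands in $\mathcal R_T$ are bounded and equicontinuous. So (17) shows that, for large $n$, each cycle is good with conditional probability at least $c$. By Azuma's inequality, at least $cj/2$ of the first $j$ cycles are good for all $j\ge j_0$, except on an event whose probability tends to zero as $j_0\to\infty$, uniformly in $n$.

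Let $J$ be the number of cycles started before $t_n$. Then $W_0\le J(T+1)$. Once the process is in $K^*$, a.s. no later observation lies in $K$, because $\partial K$ is a null set. Hence each good cycle among the first $J-1$ contributes at least $c$ to $\mathcal R^{(n)}$.

If $J>j_0$, then off the exceptional event $\mathcal R^{(n)}/W_0\ge c^2/(4(T+1))$. If $J\le j_0$, then $W_0\le j_0(T+1)$ and the last assertion of Step 2 applies. ∎

### C.3 Proof of Theorem 3

In case (a) take $\delta=\Delta$. In case (b) take $\delta=\sqrt\Delta$. With probability tending to one, all steps then lie in $[\Delta/n^2,\,2\Delta\log n]$, so (C2) holds after changing the design on an event of vanishing probability. Condition (C3) follows from (C4). Take $\lambda_n=1/\log(1/\delta)$, and put
$$
\nu_{n\alpha}(f)=n_\alpha^{-1}\sum_{i=1}^nc_{i\alpha}^2f(X_{i-1}),
$$
where the sum now runs over all steps.

*Step 1. Limits of $\nu_{n\alpha}$.* Let $f$ be smooth, with polynomial growth together with its derivatives. The ergodic theorem and the bound $\mathbb E|f(X_t)-f(X_s)|=O(\sqrt{t-s})$ give $\nu_{n0}(f)\to\nu(f)$ in probability. In case (a), all four functionals coincide.

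In case (b), write $\Delta_i=\Delta E_i$ and $\mathcal H_i=\sigma(X_0,B,E_1,\dots,E_i)$. Then $X_{i-1}$ is $\mathcal H_{i-1}$-measurable, and $E_i$ is independent of $\mathcal H_{i-1}$. The difference $\nu_{n\sigma}(f)-\nu_{n0}(f)$ is a martingale sum with variance $O(1/n)$, so $\nu_{n\sigma}(f)\to\nu(f)$.

With probability tending to one, all $E_i$ exceed $x_n=1/(n\sqrt{\log n})$. The variable $E_i^{-1}1\{E_i>x_n\}$ has mean $(1+o(1))\log n$ and variance at most $n\sqrt{\log n}$. The same martingale argument gives $\nu_{n1}(f)\to\nu(f)$.

Finally, $\nu_{n2}(f)=\sum_i(nE_i)^{-3}f(X_{i-1})$. We use the conditioning argument for dependent arrays (cf. Durrett and Resnick, 1978). For $f\ge0$, put
$$
\pi_i=\mathbb E\big[e^{-(nE_i)^{-3}f(X_{i-1})}\mid\mathcal H_{i-1}\big]=1-\frac1n\int_0^\infty\big(1-e^{-y^{-3}f(X_{i-1})}\big)e^{-y/n}\,dy .
$$
As a function of the value $f$, the integral increases locally uniformly to $c_*f^{1/3}$, where $c_*=\int_0^\infty(1-e^{-y^{-3}})\,dy$. The limit of $\nu_{n\sigma}$ therefore gives
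$$
\prod_i\pi_i\to\pi:=\exp\{-c_*\nu(f^{1/3})\}\quad\text{in probability.}
$$
Stop the martingale $\prod_{i\le l}e^{-(nE_i)^{-3}f(X_{i-1})}/\pi_i$ just before its predictable denominator falls below $\pi/2$. It is then bounded, has conditional mean 1 given $\mathcal H_0$, and is stopped before $n$ with vanishing probability. Thus
$$
\mathbb E[e^{-\nu_{n2}(f)}\mid\mathcal H_0]\to\pi\quad\text{in probability.} \tag{18}
$$
By Campbell's formula, $\pi=\mathbb E\exp\{-\sum_l\mathsf t_l^{-3}f(\mathsf x_l)\}$. Taking $f=\operatorname{tr}(PI_2)$ with $P$ positive semidefinite shows that $\nu_{n2}(I_2)\Rightarrow\mathcal I$, asymptotically independently of $\mathcal H_0$. The series $\mathcal I$ converges a.s. It is a.s. invertible because the averages of the $I_2(\mathsf x_l)$ tend to $\Gamma_2$.

In all cases $W_\alpha/n_\alpha\le\nu_{n\alpha}(1)=O_{\mathbb P}(1)$. Conditioning on the design and using (C5), we get $\nu_{n\alpha}(|f|1\{w_n\ne1\})\to0$. So $S_\alpha/n_\alpha$ and $H_\alpha/n_\alpha$ both equal $\nu_{n\alpha}(I_\alpha)+o_{\mathbb P}(1)$.

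*Step 2. The event $\mathcal E_n$.* By (C6), each function $|\bar\eta_\alpha(\cdot\,;t,e)|^2$ of Appendix C.2 is positive at some point of the support of $\nu$. By compactness of $\mathcal M_\alpha$, there are finitely many smooth, compactly supported $\varphi_j\ge0$ with $\nu(\varphi_j)>0$ such that each of these functions dominates some $\varphi_j$. By Step 1, each $\nu_{n\alpha}(\varphi_j)$ has an a.s. positive limit in law. Hence $\mathbb P(\mathcal E_n)\to1$.

*Step 3. The rough drift.* The Itô isometry gives
$$
\frac{M_0}{\sqrt{n_0}}=\frac1{\sqrt{n_0}}\int_0^{n_0}(g_0A)(X_t)\,dB_t+o_{\mathbb P}(1).
$$
The first term on the right is a function of $(X_0,B)$ and converges in law to $N(0,\Gamma_0)$.

By Burkholder's inequality and Sobolev's embedding on $\Theta_0$, the martingale part of $\Lambda_n$ is $O_{\mathbb P}(\sqrt{n_0})$ in $C^2(\Theta_0)$. Step 1 and the bounds on third derivatives then give
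$$
\Lambda_n/n_0\to-\tfrac12\nu(\eta_0^\top a_0^{-1}\eta_0)\quad\text{in }C^2(\Theta_0),\text{ in probability.}
$$
The limit has its unique maximum at $\beta_0^\dagger$, with Hessian $-\Gamma_0$. By Theorem 1(i), $\hat\beta_0$ maximises $\Lambda_n$ up to $o_{\mathbb P}(1)$, so it is consistent. Comparing the second-order Taylor expansions of $\Lambda_n$ at $\hat\beta_0$ and at $\beta_0^\dagger+\Gamma_0^{-1}M_0/n_0$ gives
$$
\sqrt{n_0}(\hat\beta_0-\beta_0^\dagger)=\Gamma_0^{-1}M_0/\sqrt{n_0}+o_{\mathbb P}(1).
$$

Thus $\Upsilon_n$ converges in law. In case (b), the limits of $S_2/n_2$ and $M_0/\sqrt{n_0}$ are independent by (18). For fast $\alpha$, (12) and Step 1 give
$$
\sqrt{n_\alpha}(\hat\theta_\alpha-\theta_\alpha^\dagger)=(S_\alpha/n_\alpha)^{-1/2}T_{n,\alpha}+o_{\mathbb P}(1).
$$
Theorem 1(iii) completes the proof. ∎

## D. Proof of Technical Results

### D.1 Proof of Lemma 4

For $\beta_0$ the claim holds because $\Theta_0$ is bounded. Put $\gamma_\sigma=1$. By Lemma 2, each criterion in (3) has the form $\sum_iw_i|\zeta_i+\varepsilon_i-y_i(u_\alpha)|^2$. Here $\zeta_i$ is a noise array, $\varepsilon_i$ does not depend on $u_\alpha$, and
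$$
y_i(u_\alpha)=\gamma_\alpha c_{i\alpha}\eta_\alpha+O_\prec(\sqrt{\Delta_i}\,c_{i\alpha}|u_\alpha|).
$$
For $\alpha=1,\sigma$ we have $\varepsilon_i\prec\sqrt{\Delta_i}$, so $\sum_i|\varepsilon_i|^2\prec W_0$. Comparing the minimiser with $u_\alpha=0$ gives
$$
\sum_iw_i|y_i|^2\le2\sum_iw_i(\zeta_i+\varepsilon_i)\cdot y_i .
$$
On $\mathcal E_n$, the left side is w.o.p. at least $\frac14\lambda_nW_\alpha|u_\alpha|^2$. On the right side, apply Lemma 1 to $\sum_iw_ic_{i\alpha}\zeta_i\cdot\eta_\alpha$ and Cauchy–Schwarz to the other terms. The right side is then $\prec\sqrt{W_\alpha W_0}\,|u_\alpha|+\delta^L$. Hence $\sqrt{W_\alpha}|u_\alpha|\prec\sqrt{W_0}$.

For $\alpha=2$, Lemma 2(c) gives $\varepsilon_i\prec\sqrt{\Delta_i}+|\beta_1^{(0)}-\beta_1^\dagger|$. So $\sum_i|\varepsilon_i|^2\prec W_0+W_\sigma W_0/W_1\le2W_0$, and the same argument applies. ∎

### D.2 Proof of Lemma 5

By (8), the assumption on $u$ and $W_0\ge\lambda_n$,
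$$
|u|_W+|u|_W^2\prec\sqrt{\delta W_\alpha}\,|u|_W\qquad\text{for fast }\alpha. \tag{19}
$$
For $k=1,2$, Lemma 2 and (8) give
$$
r_{ik}(\theta)-\mu_{ik}(\theta)=G_k\xi_{ik}+\sqrt{\Delta_i}\,\zeta_{ik}-\gamma_kc_{ik}\eta_k+O_\prec(\sqrt{\Delta_i}\,\rho_i+\delta^{p+1}).
$$
Multiply by $w_ic_{ik}g_k(\theta)$ and sum. Since $g_k$ does not involve $\beta_0$, we have $g_k(\theta)-g_k\prec\sqrt\delta$. Lemma 1 is uniform in $\theta$, so the first two terms contribute $M_k+O_\prec(\sqrt{\delta W_k})$. By Taylor's formula, the third contributes $-H_k(\theta)u_k+O_\prec(|u|_W^2)$. The remainders are covered by (8) and (19).

For $\sigma$, Lemma 2(a) and (8) give
$$
m_{ik}(\theta)-m_{ik}=\partial_\sigma a_k(\theta)u_\sigma+O_\prec(\rho_i^2+\sqrt{\Delta_i}\,\rho_i).
$$
Also $r_{ik}=G_k\xi_{ik}+O_\prec(\sqrt{\Delta_i})$. Hence, for $k=0,1,2$,
$$
\begin{aligned}
(r_{ik}r_{ik}^\top-m_{ik})(\theta)={}&G_k(\xi_{ik}\xi_{ik}^\top-\mathrm{Id})G_k^\top+\sqrt{\Delta_i}\,\zeta'_{ik}-\gamma_kc_{ik}\{\eta_k\xi_{ik}^\top G_k^\top+G_k\xi_{ik}\eta_k^\top\}\\
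&-\partial_\sigma a_k(\theta)u_\sigma+O_\prec(\rho_i^2+\sqrt{\Delta_i}\,\rho_i+\delta^{p+1}).
\end{aligned}
$$
Take the trace against $\frac12w_iQ_k^\iota(\theta)$ and sum. As before, the first two terms give $M_\sigma+O_\prec(\sqrt{\delta W_\sigma})$. By Lemma 1, the third gives $O_\prec(|u|_W+\delta^L)$. The fourth gives $-H_\sigma(\theta)u_\sigma$. Now apply (8) and (19). ∎

### D.3 Proof of Lemma 6

By Lemma 2,
$$
r_{i0}(\beta_0)-\mu_{i0}(\theta)=A\xi_{i0}+\sqrt{\Delta_i}\,\zeta_{i0}-\sqrt{\Delta_i}\,\eta_0(\beta_0)+O_\prec(\sqrt{\Delta_i}\,\rho_i+\delta^{p+1}),
$$
where the remainder does not depend on the argument $\beta_0$. Let $\tilde\Lambda(\beta_0)$ be half the decrease of the criterion (5) from $\beta_0^\dagger$ to $\beta_0$. Put $z=\sqrt{W_0}|\beta_0-\beta_0^\dagger|$. Lemma 1, (8), the bound $|u_\sigma|\prec\sqrt\delta$ and the definition of $\mathcal E_n$ give, uniformly in $\beta_0$,
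$$
|\tilde\Lambda-\Lambda_n|\prec\sqrt\delta\,\{1+(1+|u|_W)z+z^2\},\qquad\Lambda_n\le O_\prec(1+z)-z^2/\kappa_n,
$$
with $\kappa_n$ slowly growing.

Since $\tilde\Lambda(\beta_0')\ge0$, we get $z\prec1+\sqrt\delta|u|_W$ at $\beta_0'$. Likewise $z\prec1$ at any maximiser of $\Lambda_n$. If $|u|_W\prec1$, the two functions differ by $O_\prec(\sqrt\delta)$ at both points, which gives the second claim. ∎

### D.4 Proof of Lemma 7

Write $\|\cdot\|_{j,q}$ for the Malliavin–Sobolev norms. We use the following standard facts (Nualart, 2006, Sections 1.3, 1.5, 2.2 and 2.3).

- $\|D^*v\|_{j,q}\le C\|v\|_{j+1,q}$.
- $D^*(Fe)=F\int e\,dB-\langle DF,e\rangle$ for deterministic $e$.
- $\|\int U\,dB\|_{j,q}^2\le C\int\|U_s\|_{j,q}^2\,ds$ for adapted $U$ and $q\ge2$.
- An SDE with bounded smooth coefficients, diffusion coefficient $\mathcal A$ and Jacobian $J$ has a Malliavin smooth solution $\mathcal Z$, and $D_s\mathcal Z_t=J_tJ_s^{-1}\mathcal A(s,\mathcal Z_s)$ for $s\le t$.

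*Step 1. The end point.* For $k=0,1,2$, define
$$
y_t^k=\int_0^t\frac{(1-s/\ell)^k}{k!}\{\mathcal Lf_k(\bar X_s)\,ds+G_k(\bar X_s)\,dB_s\},\qquad Y=y_\ell/\sqrt\ell .
$$
W.o.p. $X=\bar X$ on $[0,\ell]$, and then Taylor's formula gives
$$
X_\ell^0=x^0+\ell^{1/2}Y^0,\qquad X_\ell^1=x^1+\ell b_1(x)+\ell^{3/2}Y^1,\qquad X_\ell^2=x^2+\ell b_2(x)+\tfrac{\ell^2}2f_2(x)+\ell^{5/2}Y^2 .
$$

The pair $\mathcal Z=(\bar X,y)$ solves an SDE whose coefficients and spatial derivatives are $\lesssim1$. Since $\ell\le3\delta^\epsilon$, all Gronwall factors on $[0,\ell]$ are bounded. The increments of $\mathcal Z$, $J$ and $J^{-1}$ over $[s,t]$ are therefore $\lesssim\sqrt{t-s}$ in each norm $\|\cdot\|_{2,q}$.

In particular, $\|Y\|_{2,q}\lesssim1$. Moreover, $Y$ is within $\lesssim\sqrt h$ in $\|\cdot\|_{1,q}$ of the Gaussian vector with blocks
$$
\ell^{-1/2}G_k(x)\int_0^\ell\frac{(1-s/\ell)^k}{k!}\,dB_s .
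$$
The functions $(1-u)^k$ are linearly independent. So the covariance $\Sigma$ of this vector is at least a constant multiple of $\operatorname{diag}(a_k(x))$, and $\Sigma^{-1}\lesssim1$. The Malliavin matrix $\Sigma_Y$ of $Y$ satisfies $\|\Sigma_Y-\Sigma\|_q\lesssim\sqrt h$ and $\|\Sigma_Y\|_{1,q}\lesssim1$.

Put $\tau_Y=\tau(\det\Sigma_Y/\det\Sigma)$, with $\tau$ as in Appendix C.1. W.o.p. $\tau_Y=1$ and $D\tau_Y=0$. By Hölder's inequality and Cramer's rule,
$$
\|1-\tau_Y\|_{1,q}\lesssim\delta,\qquad\|\tau_Y\Sigma_Y^{-1}\|_{1,q}\lesssim1. \tag{20}
$$

*Step 2. A direction whose divergence is the score.* Put $\psi_\iota=\nabla_\xi\phi_\iota$ for a drift coordinate, and $\psi_\iota=\frac12\nabla_\xi\phi_\iota$ for a coordinate of $\sigma$. Then $\phi_\iota=\xi\cdot\psi_\iota-\operatorname{div}_\xi\psi_\iota$. Define
$$
v_\iota^0(s)=\sum_ic_{i\iota}\sum_ke_{ik}(s)\,\psi_{\iota,k}(\bar X_{i-1},\xi_i).
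$$
Since $\langle D\bar X_{i-1},e_{ik}\rangle=0$, we have $D^*v_\iota^0=Z_\iota$. Orthonormality of the $e_{ik}$ and Minkowski's inequality give
$$
\|v_\iota^0\|_{2,q}\lesssim\omega_\iota,\qquad\|Z_\iota\|_{1,q}\lesssim\omega_\iota,\qquad\|V_\alpha\|_{1,q}\lesssim\omega_\alpha^2. \tag{21}
$$

*Step 3. Fast directions barely move the path.* We claim that, for fast $\iota$ and every observation time $t$ in the period,
$$
\|\langle D\mathcal Z_t,v_\iota^0\rangle\|_{1,q}\lesssim\sqrt\delta\,\omega_\iota. \tag{22}
$$
With $U_s=J_s^{-1}\mathcal A(s,\mathcal Z_s)$, the variable in (22) is $J_t\int_0^tU_sv_\iota^0(s)\,ds$. In particular, it is $\mathcal F_t$-measurable.

For $s$ in step $i$, we have $\|v_\iota^0(s)\|_{1,q}\lesssim c_{i\iota}\Delta_i^{-1/2}$. Since $\delta\le h^2$, we also have
$$
\|U_s-U_{t_{i-1}}\|_{1,q}\lesssim\sqrt{\Delta_i}+\Delta_i/h\lesssim\sqrt{\Delta_i}.
$$
Replacing $U_s$ by $U_{t_{i-1}}$ thus causes an error $\lesssim\sum_ic_{i\iota}\Delta_i\le\sqrt{3h\delta}\,\omega_\iota$.

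Since $e_{i1}$ and $e_{i2}$ integrate to zero, what remains of the integral is
$$
\sum_{t_i\le t}c_{i\iota}\sqrt{\Delta_i}\,U_{t_{i-1}}\psi_{\iota,0}(\bar X_{i-1},\xi_i).
$$
This vanishes for coordinates of $\beta_1$ and $\beta_2$. For a coordinate of $\sigma$, it is the Itô sum
$$
\tfrac12\sum_{t_i\le t}U_{t_{i-1}}\,(wA^\top Q_0^\iota A)(\bar X_{i-1})\,(B_{t_i}-B_{t_{i-1}}).
$$
Its norm is $\lesssim\sqrt h\le\sqrt\delta\,\omega_\sigma$, because the period has $\omega_\sigma^2\ge h/\delta$ steps. This proves (22).

*Step 4. The bounds (15) for $v_\iota^0$.* The first is trivial. The third follows from (22) and the chain rule. For the second, write
$$
\langle DZ_{\iota'},v_\iota^0\rangle=\sum_ic_{i\iota}c_{i\iota'}(\nabla_\xi\phi_{\iota'}\cdot\psi_\iota)(\bar X_{i-1},\xi_i)+\sum_ic_{i\iota'}\nabla_x\phi_{\iota'}(\bar X_{i-1},\xi_i)\cdot\langle D\bar X_{i-1},v_\iota^0\rangle .
$$
The second sum is a martingale, because $\nabla_x\phi_{\iota'}$ is centred in $\xi$. By Burkholder's inequality and (22), its $L^q$ norm is $\lesssim\sqrt\delta\,\omega_\iota\omega_{\iota'}$.

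Gaussian integration by parts gives $\mathbb E[\nabla_\xi\phi_{\iota'}\cdot\psi_\iota]=\mathbb E[\phi_\iota\phi_{\iota'}]$ for fixed $x$. So the compensator of the first sum is $V_{\iota\iota'}$. If neither coordinate belongs to $\sigma$, the sum equals its compensator. Otherwise the difference has $L^q$ norm
$$
\lesssim\Big(\sum_ic_{i\iota}^2c_{i\iota'}^2\Big)^{1/2}=\omega_\iota\omega_{\iota'}/\omega_\sigma\le\varrho\,\omega_\iota\omega_{\iota'} .
$$

*Step 5. Fixing the end point.* Set
$$
v_\iota=\tau_Y\big\{v_\iota^0-(DY)^\top\Sigma_Y^{-1}\langle DY,v_\iota^0\rangle\big\}.
$$
Then $\langle DY,v_\iota\rangle=0$. By (22), $\|\langle DY,v_\iota^0\rangle\|_{1,q}\lesssim\varrho\,\omega_\iota$. With (20), this gives $\|v_\iota-v_\iota^0\|_{1,q}\lesssim\varrho\,\omega_\iota$. By the continuity of $D^*$ and (21), the bounds (15) pass from $v_\iota^0$ to $v_\iota$. ∎

### D.5 Proof of Lemma 8

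Fix a period $j$, condition on the past up to its start, and suppose that it is active. The objects of Lemma 7 depend measurably on the initial state.

Let $F$ and $\varphi$ be compactly supported $C^1$ functions, and apply the duality between $D$ and $D^*$ to $F(Z,V)\varphi(Y)$. Since $\langle DY,v_\iota\rangle=0$, no derivative of $\varphi$ appears. Hence
$$
\mathbb E\big[D^*v_\iota\,F(Z,V)-\nabla F(Z,V)\cdot\langle D(Z,V),v_\iota\rangle\ \big|\ Y\big]=0. \tag{23}
$$
Take a regular conditional law given $Y$, and a countable dense family of functions $F$. By approximation, for almost every value of $Y$, (23) holds simultaneously for all $C^1$ functions $F$ of polynomial growth with gradient of polynomial growth.

Now regard $(W_\iota^+)^{-1/2}\Xi$ as a function of the contribution of period $j$ to $(M^+,S^+)$, with $W^+$ and all other contributions frozen. By the Markov property, given the path up to the end of period $j$, the joint law of the later contributions to $(M^+,S^+,W^+)$ depends only on the end point. The moments of this law are bounded by powers of $1/\delta$, uniformly in that point.

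The end point is w.o.p. an affine function of $Y$, and the contribution of period $j$ is w.o.p. $(Z,V)$. Making these two replacements changes the expectations below by $O(\delta^L)$, for every $L$. After them, we may integrate (23) against the law of the later contributions, since that law is a function of $Y$. Summing over the periods gives
$$
\mathbb E\bigg[\frac{\sum_jD^*v_{j\iota}}{\sqrt{W_\iota^+}}\,\Xi-\sum_{\iota'}\frac{\sum_j\langle DZ_{j\iota'},v_{j\iota}\rangle}{\sqrt{W_\iota^+W_{\iota'}^+}}\,\partial_{m_{\iota'}}\Xi-\sum_\alpha\frac{\sum_j\langle DV_{j\alpha},v_{j\iota}\rangle}{\sqrt{W_\iota^+}\,W_\alpha^+}\cdot\partial_{s_\alpha}\Xi\bigg]=O(\delta^L).
$$
Here $j$ runs over the active periods, and the bracket is zero if there are none.

Recall that $W_\alpha^+=\sum_j\omega_{j\alpha}^2$, which is at least $h$ when it is non-zero. The three fractions are estimated as follows.

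- By (15), the variables $(D^*v_{j\iota}-Z_{j\iota})/(\varrho\,\omega_{j\iota})$ form a noise array indexed by the periods. By Lemma 1, the first fraction is $\bar M_\iota+O_\prec(\varrho)$.
- By (15) and Cauchy–Schwarz, the second is $\bar S_{\iota\iota'}+O_\prec(\varrho)$.
- By (15) and $\omega_{j\iota}\le\sqrt{W_\iota^+}$, the third is $O_\prec(\varrho)$.

Lemma 1 also gives $\bar M\prec1$, so $\nabla\Xi\prec1$. All these variables have moments bounded by powers of $1/\delta$, so the bounds pass to expectations at the cost of a factor $\delta^{-\epsilon/2}$. Since $\varrho=\delta^{1/2-\epsilon/2}$, the lemma follows. ∎

## References

Aït-Sahalia, Y., Mykland, P.A. (2003). The effects of random and discrete sampling when estimating continuous-time diffusions. *Econometrica* 71.

Ball, K. (1993). The reverse isoperimetric problem for Gaussian measure. *Discrete Comput. Geom.* 10.

Durrett, R., Resnick, S.I. (1978). Functional limit theorems for dependent variables. *Ann. Probab.* 6.

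Erdős, L., Knowles, A., Yau, H.-T. (2013). Averaging fluctuations in resolvents of random band matrices. *Ann. Henri Poincaré* 14.

Foster, J., Lyons, T., Oberhauser, H. (2020). An optimal polynomial approximation of Brownian motion. *SIAM J. Numer. Anal.* 58.

Fukasawa, M., Ogihara, T. (2020). Malliavin calculus techniques for local asymptotic mixed normality and their application to degenerate diffusions. arXiv:2005.14599.

Genon-Catalot, V., Jacod, J. (1993). On the estimation of the diffusion coefficient for multi-dimensional diffusion processes. *Ann. Inst. H. Poincaré Probab. Statist.* 29.

Gloter, A., Yoshida, N. (2021). Adaptive estimation for degenerate diffusion processes. *Electron. J. Stat.* 15.

Gloter, A., Yoshida, N. (2024). Quasi-likelihood analysis for adaptive estimation of a degenerate diffusion process. arXiv:2402.15256.

Hairer, M. (2011). On Malliavin's proof of Hörmander's theorem. *Bull. Sci. Math.* 135.

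Hall, P., Heyde, C.C. (1980). *Martingale Limit Theory and Its Application.* Academic Press.

Höpfner, R., Kutoyants, Yu. (2003). On a problem of statistical inference in null recurrent diffusions. *Stat. Inference Stoch. Process.* 6.

Iguchi, Y., Beskos, A. (2023). Parameter inference for hypo-elliptic diffusions under a weak design condition. arXiv:2312.04444.

Iguchi, Y., Beskos, A., Graham, M.M. (2023). Parameter inference for degenerate diffusion processes. arXiv:2307.16485.

Jeong, M., Park, J.Y. (n.d.). Asymptotic theory of maximum likelihood estimator for diffusion model. Working paper.

Kamatani, K., Uchida, M. (2015). Hybrid multi-step estimators for stochastic differential equations based on sampled data. *Stat. Inference Stoch. Process.* 18.

Kessler, M. (1997). Estimation of an ergodic diffusion from discrete observations. *Scand. J. Stat.* 24.

Kusuoka, S., Yoshida, N. (2000). Malliavin calculus, geometric mixing, and expansion of diffusion functionals. *Probab. Theory Relat. Fields* 116.

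Nourdin, I., Nualart, D., Peccati, G. (2016). Quantitative stable limit theorems on the Wiener space. *Ann. Probab.* 44.

Nourdin, I., Peccati, G. (2009). Stein's method on Wiener chaos. *Probab. Theory Relat. Fields* 145.

Nualart, D. (2006). *The Malliavin Calculus and Related Topics*, 2nd ed. Springer.

Nualart, D., Zakai, M. (1989). The partial Malliavin calculus. *Séminaire de Probabilités XXIII.*

Podolskij, M., Yoshida, N. (2016). Edgeworth expansion for functionals of continuous diffusion processes. *Ann. Appl. Probab.* 26.

Sontag, E.D. (2002). For differential equations with r parameters, 2r+1 experiments are enough for identification. *J. Nonlinear Sci.* 12.
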